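# Entropy and the Accuracy of Parametric Conditional Monte Carlo Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary density can be estimated by fitting a dynamic model and simulating it. The limit theory rests on differentiability of the stationary distribution in the parameters, which stability alone does not guarantee. We show that topological entropy controls this property outside a null set of parameters. For $C^\infty$ models on a compact convex state space, with arbitrary IID shocks and a smooth observation density, we prove that long simulations are $\sqrt n$-asymptotically normal at almost every parameter satisfying an entropy-weighted contraction condition. We also bound the Hausdorff dimension of the exceptions. For monotone scalar models the condition is just contraction on average. A parallel result holds for random coefficient autoregressions with unbounded state. If a compact model only forgets its initial condition at exponential rate $\gamma$, and has entropy at most $h$, the error is $O_P(n^{-\alpha/2})$ at almost every parameter for all $\alpha<\gamma/(\gamma+h)$. Examples show that the threshold, the dimension bound and the exponent are sharp.

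## 1. Introduction

The long-run density of an economic variable is often estimated through a model of its dynamics. We consider models of the form

$$Y_t=G(X_t,\xi_t,\theta),\qquad X_{t+1}=H(X_t,\eta_{t+1},\theta) \tag{1}$$

Here $\{\xi_t\}$ and $\{\eta_t\}$ are independent IID sequences with known distributions, and $\theta$ lies in an open set $\Theta\subset\mathbb R^M$. If $p(\cdot\,|\,x,\theta)$ is the density of $G(x,\xi_t,\theta)$ and $\phi(\cdot,\theta)$ is the stationary distribution of $X_t$, then the target density is

$$f(y,\theta)=\int p(y\,|\,x,\theta)\,\phi(dx,\theta) \tag{2}$$

The parametric conditional Monte Carlo (PCMC) estimator of Liao and Stachurski (2011) has three steps:

1. Compute an estimate $\hat\theta_n$ from a sample of size $n$.
2. Simulate $X^s_1,\dots,X^s_m$ from (1) at $\hat\theta_n$, using a fixed starting point and fresh shocks.
3. Report

$$\hat f_m(y,\hat\theta_n):=\frac1m\sum_{t=1}^m p(y\,|\,X_t^s,\hat\theta_n) \tag{3}$$

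They obtain a Gaussian limit by assuming that the stationary density of $X_t$ is differentiable in $\theta$. This assumption concerns the very object that has to be simulated because it cannot be computed. We ask when differentiability of $f$, often called linear response, follows from the model itself, and how accurate (3) is when it does not.

Two standard approaches are available. The likelihood ratio method differentiates a transition density, and does not apply when the parameter moves a singular part of the transition law, as it typically does with discrete shocks. The pathwise method differentiates the simulated state. If $L_k$ is the random Lipschitz constant of $k$ steps of the model, the usual condition for this method is $\mathbb E L_k<1$. Stability needs only contraction on average, meaning $\mathbb E\log L_k<0$. Between these conditions lie models with occasional explosive episodes, in which the pathwise derivative can have infinite mean.

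The idea behind our results is as follows. Hold the shocks fixed and view the stationary state as a function of $\theta$. A long explosive episode makes this function very steep. However, a bounded function can be steep on a large set only if it oscillates many times. Oscillation comes from folding of the state space, and topological entropy counts the folds. It is therefore entropy, rather than the Lipschitz constant, that should govern typical parameters.

We prove this for $C^\infty$ models on a compact convex state space with arbitrary shock distributions. Theorem 2.1 gives asymptotic normality under an entropy-weighted contraction condition, outside a parameter set of explicit codimension. Theorem 2.2 assumes exponential forgetting in place of contraction and gives a rate of convergence at almost every parameter. Theorem 4.1 treats random coefficient autoregressions on $\mathbb R^d$, under moment conditions on the coefficients and a decay condition on $p$. There, when the stationary law has tail index $\kappa<1$, the exceptional set has codimension at least $\kappa$. Each bound is attained by an example.

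The closest earlier work is Fu (2026), who studies affine iterated function systems that contract on average, gives conditions for differentiability, and constructs smooth test functions for which it fails. Sufficient conditions of the pathwise, likelihood ratio or spectral type appear in Glasserman (1991), Duffie and Singleton (1993), Hairer and Majda (2010), Rhee and Glynn (2023) and Dong, Light and Tong (2026). We know of no earlier result that bounds the failure set for such models, or relates it to entropy.

Our main tool is the reparametrization arg&#117;ment of Yomdin (1987), as presented by Gromov (1987) and extended to random maps by Kifer and Yomdin (1988). We apply it to the parameter space, and to the state together with a normalized tangent vector. Backward iteration is standard (Diaconis and Freedman, 1999), and the appearance of Weierstrass functions in smooth dynamics is classical (Kaplan, Mallet-Paret and Yorke, 1984).

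Section 2 states the main theorems, and section 3 compares (3) with a semiparametric estimator. Section 4 gives applications, section 5 discusses sharpness, and section 6 contains the proofs.

## 2. Asymptotic Normality and Rates of Convergence

Let $\|\cdot\|$ be the norm of $L_2(\mathbb Y)$, where $\mathbb Y$ is the Borel set on which the density is to be estimated. Euclidean and matrix norms are written $|\cdot|$. Put

$$F(\theta):=f(\cdot,\theta),\qquad \Psi(x,\theta):=p(\cdot\,|\,x,\theta),\qquad \omega(x):=(1+|x|^2)^{1/2}$$

The function $H$ is jointly measurable, and the distribution of $\eta_t$ is unrestricted.

**Assumption 2.1.** The state space $\mathbb X\subset\mathbb R^d$ is compact and convex, with nonempty interior. For each $\eta$, the map $(x,\theta)\mapsto H(x,\eta,\theta)$ is $C^\infty$ near $\mathbb X\times\Theta$ and sends $\mathbb X\times\Theta$ into $\mathbb X$. For compact $W\subset\Theta$, each of its partial derivatives is bounded on $\mathbb X\times W$, uniformly in $\eta$.

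**Assumption 2.2.** The map $\Psi$ is continuously differentiable into $L_2(\mathbb Y)$, and $\|\Psi\|+\|D_\theta\Psi\|+\omega(x)\|D_x\Psi\|$ is bounded on $\mathbb X\times W$ for each compact $W\subset\Theta$.

The bound in assumption 2.2 is automatic when $\mathbb X$ is compact.

**Assumption 2.3.** At the true parameter $\theta_0$, we have $\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,\Sigma)$ with $\Sigma$ positive definite. The simulated shocks are independent of the data.

We call $\theta_0$ *regular* if three properties hold:

- The stationary distribution is unique for all $\theta$ near $\theta_0$.
- $F$ is Fréchet differentiable at $\theta_0$.
- Whenever assumption 2.3 holds and $m/n\to\infty$,

$$\sqrt n\,\{\hat f_m(\cdot,\hat\theta_n)-f(\cdot,\theta_0)\}\xrightarrow{d}DF(\theta_0)Z\quad\text{in }L_2(\mathbb Y),\qquad Z\sim N(0,\Sigma) \tag{4}$$

The limit in (4) is the centered Gaussian found by Liao and Stachurski.

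To state our condition, fix $\theta$ and shocks $\eta_1,\dots,\eta_k$, and let $x_0,\dots,x_k$ be the path starting from $x_0\in\mathbb X$. Let

- $L_k:=\sup_{x_0\in\mathbb X}|\partial x_k/\partial x_0|$, and
- $N_k(\varepsilon)$ be the largest number of starting points such that any two of the resulting paths are more than $\varepsilon$ apart at some date $t\le k$.

The first variable measures stretching, and the second counts distinguishable histories. Both are measurable, since it suffices to use a countable dense set of starting points. For $b\ge0$, define the *pressure*

$$P_\theta(b):=\sup_{\varepsilon>0}\ \limsup_{k\to\infty}\frac1k\log\mathbb E\big[N_k(\varepsilon)L_k^b\big] \tag{5}$$

with $L_k^0:=1$. We call $P_\theta(0)$ the *entropy* of the model.

By Hölder's inequality, $\{b\in(0,1):P_\theta(b)<0\}$ is an interval. Let $s(\theta)$ be its length. If $\Lambda\geq1$ bounds $|D_xH|$, then $P_\theta(b')\le P_\theta(b)+(b'-b)\log\Lambda$ for $b'>b$. Hence $s(\theta)>0$ whenever the interval is nonempty.

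**Theorem 2.1.** *If assumptions 2.1 and 2.2 hold, then, for every $s\in(0,1]$,*

$$\dim_H\{\theta\in\Theta: s(\theta)\ge s\text{ and }\theta\text{ is not regular}\}\le M-s \tag{6}$$

*In particular, among the parameters such that $P_\theta(b)<0$ for some $b\in(0,1)$, Lebesgue almost every one is regular.*

Here $\dim_H$ is Hausdorff dimension. The exponent $b$ can be arbitrarily small, and $\theta$ can enter the model in any smooth way. The proof also shows that, outside a set obeying the bound in (6), the pathwise derivative $\dot X$ of the stationary state $X$ is integrable, with

$$DF(\theta)=\mathbb E\big[D_x\Psi(X,\theta)\dot X+D_\theta\Psi(X,\theta)\big] \tag{7}$$

The next result requires no contraction.

**Theorem 2.2.** *Let assumptions 2.1 and 2.2 hold, and let $P_\theta(0)\le h$ for all $\theta\in\Theta$. Suppose that, for some $\gamma>0$,*

$$\sup_{x\in\mathbb X}\big\|\mathbb E_\theta[\Psi(X_t,\theta)\,|\,X_0=x]-F(\theta)\big\|\le Ce^{-\gamma t} \tag{8}$$

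*with $C$ locally bounded in $\theta$. Then, for almost every $\theta_0$ and every $\alpha<\gamma/(\gamma+h)$,*

$$\|F(\theta)-F(\theta_0)\|=O(|\theta-\theta_0|^\alpha)\qquad(\theta\to\theta_0)$$

*At such a point, assumption 2.3 and $m\ge n$ imply $\|\hat f_m(\cdot,\hat\theta_n)-f(\cdot,\theta_0)\|=O_P(n^{-\alpha/2})$.*

Condition (8) holds if the chain is uniformly ergodic at rate $\gamma$, with a locally bounded constant. Balancing (8) against the Lipschitz constant gives the familiar exponent $\gamma/(\gamma+\log\Lambda)$, of the kind found in Keller and Liverani (1999). Theorem 2.2 replaces $\log\Lambda$ by the entropy. In particular, a zero-entropy model satisfying (8) attains every polynomial rate slower than $n^{-1/2}$ at almost every parameter, however strongly it stretches and however small $\gamma$ is.

## 3. Comparison with Semiparametric Estimation

The estimator of Zhao (2010) averages over the observed covariates:

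$$\hat z_n(y):=\frac1n\sum_{t=1}^np(y\,|\,X_t,\hat\theta_n)$$

One might expect (3) to converge at least as fast when the model is correct. Without a condition such as that of theorem 2.1, this is false.

Take $\mathbb X=\mathbb Y=[-1,1]$, $\Theta=(0,\pi)$, $p(y\,|\,x)=\frac12+\frac14xy$ and

$$X_{t+1}=\begin{cases}2X_t^2-1&\text{with probability }\rho\\ \cos(\theta+\zeta_{t+1})&\text{with probability }1-\rho\end{cases} \tag{9}$$

Here $0<\rho<1$, and $\zeta_t$ has characteristic function $(1+\tau^2)^{-a/2}$ for some $a\ge0$. Thus $\zeta_t$ is zero if $a=0$, and a difference of independent gamma variables otherwise.

The model satisfies assumptions 2.1 and 2.2, contracts on average, and is uniformly ergodic. When $a>0$ it also has a stationary density. In that case the least squares estimator based on

$$\mathbb E[X_{t+1}\,|\,X_t]=\rho(2X_t^2-1)+(1-\rho)2^{-a/2}\cos\theta$$

satisfies assumption 2.3, by the martingale central limit theorem. All of the assumptions of Liao and Stachurski other than differentiability then hold.

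**Proposition 3.1.** *In model (9), suppose that $\alpha:=a+\log_2(1/\rho)<1$. Let $\theta_0\in\Theta$ be arbitrary, let assumption 2.3 hold, and let $m\ge n$. Then*

$$n^{\alpha/2}\{\hat f_m(\cdot,\hat\theta_n)-f(\cdot,\theta_0)\}$$

*is tight, and each of its limit points in distribution is nondegenerate and non-Gaussian. In contrast, $\|\hat z_n-f(\cdot,\theta_0)\|=O_P(n^{-1/2})$.*

The exponent $\alpha$ can be arbitrarily small, and longer simulation does not improve it.

## 4. Applications

### 4.1. Scalar models

Suppose that $\mathbb X$ is an interval, and that it splits into at most $\operatorname{lap}(\eta)$ subintervals on each of which $H(\cdot,\eta,\theta)$ is weakly monotone.

**Corollary 4.1.** *Under assumption 2.1, $P_\theta(b)\le\log\mathbb E[\operatorname{lap}(\eta)L_1^b]$. If all of the maps are monotone, then the entropy is zero and $P_\theta(b)\le k^{-1}\log\mathbb EL_k^b$ for every $k$.*

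Since $L_k$ is bounded, $\mathbb E\log L_k<0$ implies $\mathbb EL_k^b<1$ for small $b$. For monotone scalar models, theorem 2.1 therefore needs only contraction on average.

### 4.2. Growth models with several steady states

Models with poverty traps have increasing laws of motion that expand near unstable steady states. Their stability is usually established by the *splitting condition* (Dubins and Freedman, 1966; Bhattacharya and Majumdar, 2007). It requires a date $k$ and a point $z$ such that each of the events $\{x_k\le z\text{ for all }x_0\}$ and $\{x_k\ge z\text{ for all }x_0\}$ has positive probability.

**Corollary 4.2.** *Let assumptions 2.1 and 2.2 hold with $d=1$. Suppose that, at each $\theta$, the splitting condition holds and $\inf_{x,\eta}\partial_xH(x,\eta,\theta)>0$. Then almost every $\theta$ is regular.*

No contraction is assumed here, and the shocks may take finitely many values.

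### 4.3. Random coefficient vector autoregressions

Now let $\mathbb X=\mathbb R^d$ and

$$X_{t+1}=A(\eta_{t+1},\theta)X_t+B(\eta_{t+1},\theta),\qquad \Psi(x,\theta)=\Psi_0(J(\theta)x,\theta) \tag{10}$$

We suppose that $A$, $B$ and the matrix $J$ are $C^\infty$ in $\theta$, and that $\Psi_0$ satisfies assumption 2.2 on its Euclidean domain. This covers the factor equation $Y_t=J(\theta)X_t+\xi_t$ with Gaussian errors when $\mathbb Y$ is bounded.

**Theorem 4.1.** *Consider model (10), and fix $\theta_0\in\Theta$ and $b\in(0,1)$. Suppose that*

1. *for some compact neighborhood $W$ of $\theta_0$, the suprema over $W$ of $|A|$, $|B|$ and the norm of each of their $\theta$-derivatives have finite $b$-th moments, and*
2. *$\mathbb E|A(\eta_k,\theta_0)\cdots A(\eta_1,\theta_0)|^b<1$ for some $k$.*

*Then $\theta_0$ has a neighborhood in which the points that are not regular form a set of Hausdorff dimension at most $M-b$.*

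If the top Lyapunov exponent is negative and condition 1 holds for some exponent, then both conditions hold for all small $b$. Almost every such parameter is therefore regular, even when $\mathbb E|X_t|=\infty$. When the theorem of Kesten (1973) gives a tail index $\kappa<1$, condition 2 holds for every $b<\kappa$. Subject to condition 1, the tail index is then a lower bound on the codimension of the exceptional set.

## 5. Sharpness

Consider first model (9) with $a=0$. Corollary 4.1 gives $P_\theta(b)\le\log(2\rho\,4^b)$, so theorem 2.1 applies whenever $\rho<1/2$. If $\rho>1/2$, then no parameter is regular, by proposition 3.1. The same holds at $\rho=1/2$, since (18) below is then nowhere differentiable by Hardy (1916). In this family, theorem 2.1 gives the exact threshold.

Next, let $\rho>1/2$. Paths driven by the same shocks merge at the first reset, so (8) holds with $\gamma=\log(1/\rho)$. If $\tau$ steps precede that reset, then (17) below gives $N_k(\varepsilon)\le C_\varepsilon(k+1)2^{\min(\tau,k)}$. We may therefore take $h=\log(2\rho)$, and

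$$\frac{\gamma}{\gamma+h}=\log_2(1/\rho)$$

This is the true exponent in proposition 3.1, so the exponent in theorem 2.2 cannot be raised.

Finally, the dimension bounds are attained. Given $\kappa\in(0,1)$, let $L:=2^{1/(1-\kappa)}>2$. Choose a smooth odd function $\varphi$ with $0\le\varphi'\le1$, with $\varphi(x)=x$ on $[-1,1]$, and with $\varphi'=0$ outside $[-2,2]$. Take $\Theta=(-2,2)$, $p(y\,|\,x)=\frac12+\frac14\varphi(x)y$ on $[-1,1]$, and

$$X_{t+1}=\begin{cases}g_\pm(X_t)&\text{with probability }1/L\text{ each}\\ \theta&\text{with probability }1-2/L\end{cases} \tag{11}$$

In the affine version, $g_\pm(x)=Lx\pm(L-1)$. In the compact version, $g_\pm(x)=\varphi(Lx\pm(L-1))$ and $\mathbb X=[-2,2]$. Since $2L^{b-1}<1$ for $b<\kappa$, theorems 4.1 and 2.1 respectively bound the dimension of the exceptional set by $1-\kappa$.

**Proposition 5.1.** *In both versions of (11), $F$ fails to be differentiable at every point of a Cantor set of Hausdorff dimension $1-\kappa$.*

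Our conditions are sufficient, and we do not claim that they are necessary for each individual model. Smooth noise, for example, can produce differentiability whatever the entropy. The limit (4) is pointwise in $\theta_0$, and laws of motion with kinks or jumps are not covered.

## 6. Proofs

Throughout, $U$ is an open cube with closure in $\Theta$. Constants $C$ may depend on $U$ and on other fixed choices, but never on the shocks, the scale $\delta$ or the index $j$ used below.

A *scale* $\delta$ is the side of $U$ multiplied by $2^{-i}$ for an integer $i\ge0$. Let $\mathcal Q_\delta$ be the partition of $U$ into cubes of side $\delta$. For $Q\in\mathcal Q_\delta$, let $Q^*$ be the set of points of $U$ within distance $\delta$ of $Q$ in the maximum norm. For a function $u$ on $U$, write $\operatorname{osc}_{Q^*}u$ for the diameter of $u(Q^*)$, and define

$$V(u):=\sup_\delta\ \delta^{M-1}\sum_{Q\in\mathcal Q_\delta}\operatorname{osc}_{Q^*}u,\qquad u^\sharp(\theta):=\sup_{\theta'\in U\setminus\{\theta\}}\frac{|u(\theta')-u(\theta)|}{|\theta'-\theta|}$$

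Note that $V$ is a seminorm. We write $[u]_r$ for the largest supremum norm among the partial derivatives of $u$ of orders $1,\dots,r$.

For $0<s<1$, an *$s$-measure* is a finite Borel measure $\nu$ on $U$ with $\nu(Q)\le C\delta^{M-s}$ for all $\delta$ and all $Q\in\mathcal Q_\delta$. By Frostman's lemma (Mattila, 1995, theorem 8.8), a Borel set that is null for every $s$-measure has dimension at most $M-s$.

The first lemma is due to Yomdin (1987) and Gromov (1987). We recall how it follows from their algebraic lemma.

**Lemma 6.1.** *Let $u\colon(0,1)^M\to\mathbb R^D$ be $C^r$, with derivatives of order $r$ bounded by $K\ge1$. The preimage under $u$ of any ball of radius 3 is covered by the images of at most $CK^{M/r}$ maps $\sigma\colon(0,1)^M\to(0,1)^M$ of class $C^r$ with $[\sigma]_r\le1$ and $[u\circ\sigma]_r\le1$. The constant depends only on $(r,M,D)$.*

*Proof.* The algebraic lemma states that a semialgebraic subset of a unit cube, of dimension at most $M$, is the union of boundedly many images of $(0,1)^M$ under $C^r$ maps with $[\cdot]_r\le1$. The bound depends only on $r$, the ambient dimension, and the number and degrees of the defining polynomials. See Burguet (2008) for a complete proof.

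Cover $(0,1)^M$ by $CK^{M/r}$ open subcubes of side $K^{-1/r}$, and rescale each to unit size. On each of them, $u$ is a polynomial of degree less than $r$ plus a remainder whose derivatives of orders $0,\dots,r$ are at most $C$. Enlarge the radius of the ball by $C$. After a translation and a fixed dilation, the algebraic lemma applies to the part of the polynomial's graph with values in this ball. The first $M$ coordinates of the resulting maps give $[\sigma]_r\le C$ and, by the chain rule, $[u\circ\sigma]_r\le C$. A further bounded subdivision reduces these constants to one. □

**Lemma 6.2.** *Let $u\colon U\to\mathbb R^D$ be continuous.*

*(a) If, for every scale $\delta$, the graph of $u$ is covered by $K\delta^{-M}$ sets of diameter at most $C\delta$, then $V(u)\le CK$.*

*(b) Suppose that $u$ is $C^q$ for some $q\ge2$, with derivatives of order $q$ bounded by $K_q$. For every $s$-measure $\nu$ and every scale $\delta_0$,*

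$$\int u^\sharp\,d\nu\le C\big\{V(u)\delta_0^{-s}+K_q\delta_0^{q-1}\big\}$$

*Proof.* Each coordinate of $u$ maps the connected set $Q^*$ onto an interval. Hence at least $\operatorname{osc}_{Q^*}u/(C\delta)$ of the covering sets meet the graph over $Q^*$. Each covering set does so for boundedly many $Q$. Summing over $Q$ proves (a).

For (b), let $o_\delta(\theta):=\operatorname{osc}_{Q^*}u$, where $\theta\in Q\in\mathcal Q_\delta$. A difference quotient at $\theta$ whose increment has maximum norm in $(\delta/2,\delta]$ is at most $2o_\delta(\theta)/\delta$. At scale $\delta_0$, Taylor's theorem and equivalence of norms on polynomials of degree less than $q$ give

$$\sup_{Q^*}|Du|\le C\{o_{\delta_0}(\theta)/\delta_0+K_q\delta_0^{q-1}\}$$

This controls all smaller increments, so

$$u^\sharp\le C\sum_{\delta\ge\delta_0}o_\delta/\delta+CK_q\delta_0^{q-1}$$

Finally, $\int o_\delta\,d\nu\le C\delta^{M-s}\,V(u)\,\delta^{1-M}$. Summing the geometric series proves (b). □

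Now suppose that assumption 2.1 holds, and fix $\theta_0$. Let $\Lambda\ge2$ bound $|D_xH|$ and $|D_\theta H|$ for $x\in\mathbb X$ and $\theta$ in a compact neighborhood of $\theta_0$. Starting points counted by $N_k(\varepsilon)$ are at least $\varepsilon\Lambda^{-k}$ apart, so

$$N_k(\varepsilon)\le C_\varepsilon\Lambda^{dk} \tag{12}$$

Given $k$, $\varepsilon$ and $\beta\in(0,1)$, let $T_1,T_2,\dots$ be the $k$-step maps $(x,\theta)\mapsto x_k$ formed from independent blocks of shocks. Let $N_{(i)}$ and $L_{(i)}$ be the values of $N_k(\varepsilon)$ and $L_k$ at $\theta_0$ for block $i$. Composing in the state variable, set

$$S_j:=T_1\circ\cdots\circ T_j,\qquad\lambda_i:=L_{(i)}+\beta^k,\qquad\Pi_j:=\lambda_1\cdots\lambda_j$$

with $S_0$ the identity and $\Pi_0:=1$. An *initial family* is a pair of smooth maps $x\colon U\to\mathbb X$ and $v\colon U\to\{|v|\le1\}\subset\mathbb R^d$ whose derivatives of each order are bounded independently of $j$ and the shocks. For such a family, put

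$$u_j(\theta):=S_j(x(\theta),\theta),\qquad z_j(\theta):=\Pi_j^{-1}D_xS_j(x(\theta),\theta)\,v(\theta)$$

**Lemma 6.3.** *Given $c>0$ and $\beta\in(0,1)$, there are $\varepsilon>0$ and an integer $\ell$ with the following property. For each multiple $k$ of $\ell$, there is a cube $U$ centered at $\theta_0$ such that $|D_xT_i|\le\lambda_i$ on $\mathbb X\times U$ and, for every initial family,*

$$V(u_j)+V(z_j)\le C\mathcal N_j,\qquad \mathcal N_j:=e^{ckj}N_{(1)}\cdots N_{(j)} \tag{13}$$

*Proof.* Choose $r\ge M$ with $(\Lambda^2/\beta)^{M/r}\le e^{c/2}$. Call a $C^r$ map $\sigma\colon(0,1)^M\to U$ a *chart adapted to* $w\colon U\to\mathbb R^{M+2d}$ if $[w\circ\sigma]_r\le1$. The chain rule and lemma 6.1 give a constant $C_r\ge1$, depending only on $(r,M,d)$, for which the following holds.

> (†) Let $\sigma$ be adapted to $w$, and let the derivatives of $\Gamma$ of orders $1,\dots,r$ be bounded by $K\ge1$ on the range of $w$. The points in the image of $\sigma$ that $\Gamma\circ w$ sends into a given ball of radius 3 are covered by $C_rK^{M/r}$ charts adapted to $\Gamma\circ w$.

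Choose $\ell$ with $(4C_r)^{2/\ell}\le e^{c/2}$. To each $\ell$-step map $T$ associate

$$\Gamma_T\Big(\frac\theta\varepsilon,\frac x\varepsilon,v\Big):=\Big(\frac\theta\varepsilon,\ \frac{T(x,\theta)}\varepsilon,\ \Lambda^{-\ell}D_xT(x,\theta)v\Big)$$

Since $|D_xT|\le\Lambda^\ell$, this map preserves the constraint $|v|\le1$. Since also $|D_\theta T|\le2\Lambda^\ell$, its first partial derivatives under that constraint are at most $1+2\Lambda^\ell+O(\varepsilon)$. Its partial derivatives of orders $2,\dots,r$ are $O(\varepsilon)$, because it is linear in $v$. These bounds are uniform in the shocks. Fix $\varepsilon\le1$ so small that all of these derivatives are at most $4\Lambda^\ell$.

Given $k$, choose $U$ so small that the following hold for all $\theta\in U$, all shocks and all starting points:

- $|\theta-\theta_0|\le\varepsilon$.
- Up to date $k$, the path at $\theta$ stays within $\varepsilon$ of the path at $\theta_0$.
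- The derivatives $\partial x_k/\partial x_0$ at $\theta$ and at $\theta_0$ differ by at most $\beta^k$.

The last property gives $|D_xT_i|\le\lambda_i$.

Start with $w(\theta)=(\theta/\varepsilon,x(\theta)/\varepsilon,v(\theta))$. The cube $U$ is covered by $C$ affine charts adapted to $w$. Pass through the blocks in the order $j,j-1,\dots,1$. In block $i$, apply the $k/\ell$ corresponding maps $\Gamma_T$, and then multiply the last component by $\Lambda^k/\lambda_i\le(\Lambda/\beta)^k$. The net effect on that component is multiplication by $D_xT_i/\lambda_i$, so its norm is again at most one.

A maximal separated set supplies $N_{(i)}$ reference paths for the block. For each $\theta\in U$, the actual path through the block stays within $2\varepsilon$ of one of them. For the parameters attached to a given reference path, each of the $k/\ell+1$ operations therefore ends in a prescribed ball of radius 3. By (†), the block multiplies the number of charts by at most

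$$N_{(i)}\,\big(4C_r\Lambda^{\ell M/r}\big)^{k/\ell}\,C_r(\Lambda/\beta)^{kM/r}\le e^{ck}N_{(i)}$$

After the last block, $U$ is covered by $C\mathcal N_j$ charts adapted to $(\theta/\varepsilon,u_j/\varepsilon,z_j)$. Cut the domain of each into $C\delta^{-M}$ cubes of side at most $\delta$. Their images give covers of the graphs of $u_j$ and $z_j$ by sets of diameter at most $C\delta$. Lemma 6.2(a) now yields (13). □

**Lemma 6.4.** *In the setting of lemma 6.3, let $R_j:=\max_{0\le i\le i'\le j}\Pi_{i'}/\Pi_i$. The partial derivatives of $u_j$ of order $q\geq1$ are bounded by $C_q(j+1)^{2q-1}R_j^q$.*

*Proof.* Put $y_j:=x(\theta)$ and $y_{i-1}:=T_i(y_i,\theta)$, so that $y_0=u_j$. Let $r_i:=\max_{i\le i'\le j}\Pi_{i'}/\Pi_i\in[1,R_j]$. We show by induction on $q$ that each derivative $\partial$ of order $q$ satisfies

$$|\partial y_i|\le C_q(j+1)^{2q-1}r_iR_j^{q-1}$$

The chain rule gives $\partial y_{i-1}=D_xT_i\,\partial y_i+E_i$. Here $E_i$ is a combination, with bounded coefficients, of possibly empty products of lower-order derivatives of $y_i$, of total order at most $q$. The induction hypothesis gives

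$$|E_i|\le C(j+1)^{2q-2}r_iR_j^{q-1}$$

and this also holds for $q=1$. Iterating the recursion,

$$|\partial y_i|\le C\frac{\Pi_j}{\Pi_i}+\sum_{l=i+1}^j\frac{\Pi_{l-1}}{\Pi_i}|E_l|$$

Since $\lambda_l\ge\beta^k$, we have $(\Pi_{l-1}/\Pi_i)r_l\le\beta^{-k}r_i$. The claim follows. □

The next lemma deals with simulation error. It does not use assumption 2.1.

**Lemma 6.5.** *Suppose that $\Psi$ is bounded on $\mathbb X\times U$ and that, for some $b,\gamma>0$ and all $x\in\mathbb X$, $\theta\in U$ and $t\geq0$,*

$$\|\mathbb E_x\Psi(X_t,\theta)-F(\theta)\|\le Ce^{-\gamma t}\omega(x)^b,\qquad\mathbb E_x\,\omega(X_t)^b\le C\omega(x)^b \tag{14}$$

*Then $\mathbb E\|\hat f_m(\cdot,\theta)-F(\theta)\|^2\le C/m$ on $U$. Moreover, under assumption 2.3 and $m/n\to\infty$, the limit (4) holds at every point of $U$ where $F$ is differentiable.*

*Proof.* By the Markov property and (14), the expected inner product of $\Psi(X_t,\theta)-F(\theta)$ and $\Psi(X_{t+i},\theta)-F(\theta)$ is at most $Ce^{-\gamma i}$ in absolute value. Summing gives the first claim. Conditioning on $\hat\theta_n$, which lies in $U$ with probability tending to one, gives $\|\hat f_m(\cdot,\hat\theta_n)-F(\hat\theta_n)\|=O_P(m^{-1/2})$. The delta method completes the proof. □

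*Proof of theorem 2.1.* Fix $\theta_0$ and $0<b_1<b_2<1$ with $P_{\theta_0}(b_1)<0$ and $P_{\theta_0}(b_2)<0$. Put $s:=b_2-b_1$. We show that the points that are not regular have dimension at most $M-s$ in a neighborhood of $\theta_0$. Passing to countable subcovers, and letting $b_2-b_1$ increase to the value prescribed in (6), then proves the theorem.

Choose $c>0$ with $P_{\theta_0}(b_i)<-5c$ for $i=1,2$, and choose $\beta$ with $\Lambda^d\beta^{b_1}<e^{-5c}$. Take $\varepsilon$ and $\ell$ from lemma 6.3. By (5) and (12), a large multiple $k$ of $\ell$ satisfies

$$\mathbb E\big[N_{(1)}\lambda_1^{b_i}\big]\le e^{-4ck}\qquad(i=1,2) \tag{15}$$

Let $U$ be the corresponding cube. Fix $\bar x\in\mathbb X$, let $D$ be the diameter of $\mathbb X$, and set

$$\Delta_j(\theta):=S_{j+1}(\bar x,\theta)-S_j(\bar x,\theta)$$

We have $|\Delta_j|\le D\Pi_j$ and $\mathbb E\Pi_j^{b_1}\le e^{-4ckj}$. Hence $X(\theta):=\bar x+\sum_{j\ge0}\Delta_j(\theta)$ converges uniformly on $U$, almost surely. By the same bounds, two paths driven by common shocks approach each other geometrically in $b_1$-th mean. It follows that the law of $X(\theta)$ is the unique stationary distribution, and that (14) holds.

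Next we bound $V(\Delta_j)$. For $t\in[0,1]$, apply lemma 6.3 to the initial family

$$x^{(t)}(\theta):=(1-t)\bar x+tT_{j+1}(\bar x,\theta),\qquad v(\theta):=\{T_{j+1}(\bar x,\theta)-\bar x\}/D$$

The constants are uniform in $t$. Writing $u_j^{(t)}$ and $z_j^{(t)}$ for the resulting functions,

$$\Delta_j=u_j^{(1)}-u_j^{(0)}=D\,\Pi_j\int_0^1z_j^{(t)}\,dt$$

Applying (13) to each of these two expressions gives

$$V(\Delta_j)\le C\mathcal N_j\min\{1,\Pi_j\}\le C\mathcal N_j\Pi_j^{b_1}$$

Let $\nu$ be an $s$-measure, and use lemma 6.2(b) with $\delta_0$ comparable to $e^{-ckj}/R_j$. By lemma 6.4, the second term in that bound is at most

$$C(j+1)^{2q-1}R_j\,e^{-ckj(q-1)}$$

Since $R_j\le(2\Lambda)^{kj}$, this is at most $Ce^{-j}$ for a large fixed $q$. Therefore

$$\int\Delta_j^\sharp\,d\nu\le Ce^{2ckj}N_{(1)}\cdots N_{(j)}\,\Pi_j^{b_1}R_j^s+Ce^{-j}$$

Now bound $R_j^s$ by $\sum_{i\le i'}(\Pi_{i'}/\Pi_i)^s$. In each resulting term, every $\lambda_l$ appears with exponent $b_1$ or $b_2$. Independence of the blocks and (15) give

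$$\mathbb E\int\Delta_j^\sharp\,d\nu\le C(j+1)^2e^{-2ckj}+Ce^{-j} \tag{16}$$

Thus the Borel function $\mathcal L(\theta):=\sum_j\mathbb E\Delta_j^\sharp(\theta)$ is integrable for every $s$-measure. Consequently, $\dim_H\{\mathcal L=\infty\}\le M-s$.

Suppose that $\mathcal L(\theta)<\infty$. Then $\sum_j\Delta_j^\sharp(\theta)$ is finite almost surely, and dominated convergence for series shows that $X$ is differentiable at $\theta$, with $\dot X=\sum_jD\Delta_j(\theta)$. The difference quotients of $\theta'\mapsto\Psi(X(\theta'),\theta')$ at $\theta$ are bounded by the integrable variable $C\{1+\sum_j\Delta_j^\sharp(\theta)\}$. A second application of dominated convergence gives differentiability of $F$, together with (7). By lemma 6.5, $\theta$ is regular. □

*Proof of theorem 2.2.* Fix $\alpha<\gamma/(\gamma+h)$, and choose $c>0$ with $\alpha<\alpha':=\gamma/(\gamma+h+2c)$. Around any given parameter, apply lemma 6.3 with $\beta=1/2$ and with $k$ so large that $\mathbb EN_{(1)}\le e^{(h+c)k}$. Take $u_j:=S_j(\bar x,\cdot)$ for a fixed $\bar x$. By (8),

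$$\operatorname{osc}_{Q^*}F\le C\big\{e^{-\gamma kj}+\delta+\mathbb E\operatorname{osc}_{Q^*}u_j\big\}\qquad(Q\in\mathcal Q_\delta)$$

Let $o_\delta(\theta)$ denote the left-hand side for the cube containing $\theta$. Then (13) gives

$$\int_Uo_\delta(\theta)\,d\theta\le C\big\{e^{-\gamma kj}+\delta e^{(h+2c)kj}\big\}$$

If $j$ is chosen with $e^{(\gamma+h+2c)kj}$ comparable to $1/\delta$, this is at most $C\delta^{\alpha'}$. Hence $\sum_\delta\delta^{-\alpha}o_\delta$ is integrable, and so finite almost everywhere on $U$. At such points $F$ satisfies the stated Hölder bound. Countably many cubes and exponents suffice to give the first claim, and the second follows from lemma 6.5. □

*Proof of theorem 4.1.* Write the independent $k$-step maps as $x\mapsto A_i(\theta)x+B_i(\theta)$. By dominated convergence, $\lambda:=\mathbb E\sup_U|A_1|^b<1$ on a small cube $U$ around $\theta_0$. Increasing $\lambda$ if necessary, we take it to be positive. Set

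$$X(\theta):=\sum_{j\ge0}A_1(\theta)\cdots A_j(\theta)B_{j+1}(\theta)$$

A derivative of order at most $r$ of the $j$-th term is a sum of at most $(j+1)^r$ products, each with at most $r$ differentiated factors. By independence and subadditivity of $t\mapsto t^b$, its supremum over $U$ has $b$-th moment at most $C(j+1)^r\lambda^j$. Thus $u(\theta):=J(\theta)X(\theta)$ is almost surely smooth, and

$$R:=1+\sup_U|u|+[u]_r\quad\text{satisfies}\quad\mathbb ER^b<\infty$$

for every $r$. Coupling through common shocks shows that the law of $X(\theta)$ is the unique stationary distribution, and that (14) holds.

Let $\Phi(z):=(z/\omega(z),\log\omega(z))$. Its derivatives of positive order are bounded, and

$$|\Phi(z)-\Phi(z')|\le\frac{C|z-z'|}{\min\{\omega(z),\omega(z')\}}$$

Conversely, $z$ is the first component of $\Phi(z)$ times the exponential of the second. Hence $|z-z'|\le C\omega(z)|\Phi(z)-\Phi(z')|$ whenever the last distance is at most one. Using the derivative bound in assumption 2.2 when this distance is small, and boundedness otherwise, we obtain

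$$\|\Psi_0(z,\theta)-\Psi_0(z',\theta')\|\le C\{|\Phi(z)-\Phi(z')|+|\theta-\theta'|\}$$

The cube $U$ is covered by $C\log(2R)$ sets of the form $\{2^{i-1}\le\omega(u)\le2^i\}$ with $i\ge1$. Lemma 6.1, applied to $2^{-i}u$ after rescaling $U$, covers each of them by $CR^{M/r}$ charts on which $\theta$ and $2^{-i}u$ have bounded derivatives. Subdividing the charts and using the upper bound for $\Phi$, lemma 6.2(a) gives

$$V(\Phi\circ u)\le CR^{M/r}\log(2R)$$

The derivatives of $\Phi\circ u$ of order $r$ are at most $CR^r$. Fix $0<s<b$ and an $s$-measure $\nu$. Lemma 6.2(b), with $\delta_0$ comparable to $R^{-r/(r-1)}$, yields

$$\int(\Phi\circ u)^\sharp\,d\nu\le CR^{M/r+sr/(r-1)}\log(2R)+C\le CR^b$$

when $r$ is large. Hence $\mathbb E(\Phi\circ u)^\sharp(\theta)<\infty$ outside a set of dimension at most $M-s$. At these points $F$ is differentiable by dominated convergence, and lemma 6.5 gives regularity. Letting $s\uparrow b$ completes the proof. □

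*Proof of corollary 4.1.* The state space splits into at most $\prod_{t\le k}\operatorname{lap}(\eta_t)$ intervals on each of which $x_0,\dots,x_k$ are all monotone in $x_0$. On one such interval, consecutive separated points differ by more than $\varepsilon$ in some $x_t$, while each $x_t$ has total variation at most $D:=\operatorname{diam}\mathbb X$. Hence

$$N_k(\varepsilon)\le\Big(1+\frac{(k+1)D}{\varepsilon}\Big)\prod_{t=1}^k\operatorname{lap}(\eta_t) \tag{17}$$

The claims follow from independence and submultiplicativity of Lipschitz constants. □

*Proof of corollary 4.2.* Fix $\theta$, and let $D_t$ be the length of the image of $\mathbb X$ after $t$ steps. Under splitting, the distribution functions of $x_t$ converge geometrically in the supremum norm, uniformly in $x_0$ (Dubins and Freedman, 1966; Bhattacharya and Majumdar, 2007, chapter 3). Applying this to the two endpoints of $\mathbb X$ gives $\mathbb ED_t\le Ce^{-\gamma t}$ for some $\gamma>0$.

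By the mean value theorem, $\partial x_k/\partial x_0=D_k/D_0$ at some starting point. Since $\log\partial_xH$ is Lipschitz in $x$, uniformly in $\eta$,

$$\log L_k\le\log(D_k/D_0)+C\sum_{t<k}D_t$$

Jensen's inequality gives $\mathbb E\log L_k\le C-\gamma k$, which is negative for large $k$. For this $k$ and small $b$ we have $\mathbb EL_k^b<1$. Now apply corollary 4.1 and theorem 2.1. □

*Proof of proposition 3.1.* Condition on the time since the last reset, and use $2\cos^2u-1=\cos2u$. This gives $f(y,\theta)=\frac12+\frac14\mu(\theta)y$, where

$$\mu(\theta)=\sum_{j\ge0}c_j\cos(2^j\theta),\qquad c_j:=(1-\rho)\,2^{-\alpha j}(1+4^{-j})^{-a/2} \tag{18}$$

Since $\sum_jc_j\min\{2,2^j\delta\}\le C\delta^\alpha$, the functions

$$W_n(u):=n^{\alpha/2}\{\mu(\theta_0+u/\sqrt n)-\mu(\theta_0)\}$$

are uniformly $\alpha$-Hölder and vanish at zero. Every subsequence therefore has a further subsequence along which $W_n\to W$ locally uniformly, with $|W(u)|\le C|u|^\alpha$. The simulation error is negligible by lemma 6.5. Along this subsequence, the normalized estimation error converges in distribution to $y\mapsto\frac14W(Z)y$.

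To see that $W\ne0$, we use the classical Fourier test for lacunary series. Take a Schwartz function $\psi$ whose transform $\int e^{i\tau u}\psi(u)\,du$ is supported in $(1/2,2)$ and equals one at $\tau=1$. Choose $j=j(n)$ with $q_n:=2^j/\sqrt n\in[1,2)$. Then

$$\int W_n(u/q_n)\psi(u)\,du=\tfrac12n^{\alpha/2}c_je^{i2^j\theta_0}$$

The right-hand side is bounded away from zero. If $W$ vanished, dominated convergence would send the left-hand side to zero.

Since $W$ is continuous, $W(0)=0$ and $Z$ has full support, $W(Z)$ is nondegenerate. Its tail probabilities are at most $C\exp(-ct^{2/\alpha})$ for some $c>0$, so it is not Gaussian.

Finally, $p$ does not depend on $\theta$. The variance bound in lemma 6.5, which is uniform in the starting point here, therefore applies directly to $\hat z_n$. □

*Proof of proposition 5.1.* We have $f(y,\theta)=\frac12+\frac14\mu(\theta)y$, where

$$\mu(\theta)=\Big(1-\frac2L\Big)\sum_{j\ge0}L^{-j}\sum_{w\in\{+,-\}^j}\varphi\big(g_{w_j}\circ\cdots\circ g_{w_1}(\theta)\big)$$

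Every term is nondecreasing in $\theta$. Let $K\subset[-1,1]$ be the Cantor set generated by the inverses of the two maps $x\mapsto Lx\pm(L-1)$. Its dimension is $\log2/\log L=1-\kappa$.

If $\theta\in K$, then for each $j$ some word of length $j$ keeps the whole path from $\theta$ inside $[-1,1]$. In both versions of the model, that word contributes a term with derivative exactly $1-2/L$ at $\theta$. There are infinitely many such terms, and all other difference quotients are nonnegative. Hence the difference quotients of $\mu$ at $\theta$ tend to $+\infty$. □
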